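# LEARNING WHERE TO LOOK IS NOT FREE: THE COST OF UNKNOWN SUPPORT FOR GRADIENTS, ATTENTION HEADS AND OTHER LINEAR PROBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact least squares over a one-head transformer learns a smooth function of $k$ unknown coordinates out of $D$ at almost no cost in $D$. Estimators that are affine in the responses pay for all $M=\binom Dk$ supports. Many procedures lie between these extremes: they evaluate linear functionals of the responses, choose each from the earlier answers, and combine the answers nonlinearly. Every coordinate of a square-loss gradient is such a *probe*.

We determine the minimax risk of $H$ probes for all $n$, $D$ and $H$, up to logarithmic factors, on Besov balls with $p\ge2$ and limited anisotropy. Let $\rho=1+n/M$, and let $\alpha$ and $\gamma$ be the nonparametric estimation and testing exponents. One round of probes gives $n^{-\alpha}+(H\rho)^{-\alpha}$. Three rounds give $n^{-\alpha}+\min\{(H\rho)^{-\alpha},(H\sqrt\rho)^{-\gamma}\}$, and further rounds do not improve this. The second and third rounds can each save a power of $n$.

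The result yields an unconditional lower bound for training any architecture with exact square-loss gradients. For smooth targets, the one-head transformer can need nearly as many steps as there are supports. We also prove that clipping an affine rule does not improve the affine rate, which settles a problem left open in earlier work.

## 1 INTRODUCTION

A model that can represent every choice of relevant tokens still has to extract the right choice from the labels. Anonymous (2027) studies this task for targets $f(x)=g(x_S)$, where $S$ is an unknown set of $k$ coordinates and $g$ has effective Besov smoothness $\bar s$. That paper analyses two extremes. The exact empirical minimiser over a class of one-head transformers attains $n^{-\alpha}$ up to logarithms, with $\alpha=2\bar s/(2\bar s+1)$. Every response-affine rule has risk at least of order $\min\{1,(M/n)^\alpha\}$. Whether training can realise the first bound is left open, as is whether the second survives a clip of the output.

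Both questions concern how a learner accesses the responses $y\in\mathbb R^n$. An affine rule reads one number $\langle w,y\rangle$ per prediction. A square-loss gradient step on $P$ parameters reads $P$ such numbers, with weights that depend on the previous steps. An attention head that averages the responses reads one, provided its logits depend only on the inputs and on earlier heads. We therefore ask how many such probes it takes to learn where to look, and how often their weights must be revised.

Let $R_L(H)$ be the minimax risk with $H$ probes in $L$ rounds, allowing unlimited computation and weights that depend on the test point. Put $\rho=1+n/M$ and $\gamma=4\bar s/(4\bar s+1)$. Theorem 4.1 states that, up to logarithmic factors,

$$R_1(H)\approx n^{-\alpha}+(H\rho)^{-\alpha},$$

$$R_3(H)\approx R_\infty(H)\approx n^{-\alpha}+\min\big\{(H\rho)^{-\alpha},\,(H\sqrt\rho)^{-\gamma}\big\}.$$

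Without feedback, a probe is worth $1+n/M$ observations. With feedback, the learner can make a weak guess at the function on each support and then measure along the guesses, which produces the testing exponent. The main technical work is to show that nothing better is possible. This requires a bound on the kernel matrices of all supports that is uniform over the directions a learner might choose, although the supports overlap and the learner sees the design.

At $D=n$, attaining $n^{-\alpha}$ takes $n^{1-o(1)}$ probes in one round and $n^{(1+\alpha)/2+o(1)}$ probes with feedback. With a known support, one probe suffices. At $M=n^\alpha$, every square-loss gradient method needs at least $M^{1-1/\bar s-o(1)}$ steps to train the transformer of Anonymous (2027) to its statistical guarantee.

The theorem restricts access to the labels, and it does not cover nonlinear transformations of individual responses. Section 5 lists the other limits.

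## 2 RELATED WORK

**Affine rules and fixed features.** The suboptimality of linear estimators on Besov balls goes back to Donoho & Johnstone (1998). It underlies the comparisons with deep networks in Hayakawa & Suzuki (2020) and Suzuki & Nitanda (2021). Anonymous (2027) obtains the factor $M$ from a prior with one active support, a device we reuse. Dimension arguments treat predictors in a label-independent linear span (Hsu, 2025; Wang, 2026). These methods rely on linearity of the output, which a probe rule need not have.

**Lower bounds for gradient methods.** Statistical-query arguments give resource trade-offs for sparse targets when gradients are perturbed (Edelman et al., 2023). Barzilai & Shamir (2026) discuss the mismatch between such perturbations and sampling noise, and analyse SGD directly. Sufficiently precise gradients can simulate general learning algorithms (Abbe et al., 2021). Our bound allows exact gradients, data reuse and any update rule. Its only source of noise is the label noise.

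**Adaptive measurements.** Arias-Castro et al. (2013) and Price & Woodruff (2013) limit the gains from adaptivity in sparse recovery. Raj & Reddy (2026) interpret transformer layers as adaptive linear measurements and exhibit a benefit of depth for a tree prior, in a large-context limit. Here the measurements act on a finite random design, and the bounds match. Our algorithms use the hashing scheme of Charikar et al. (2002). They also use the two-stage idea of estimating $\|f\|^2$ through $\langle\hat f,f\rangle$, which Butucea et al. (2023) employ under local privacy. The exponent $\gamma$ is that of Ingster (1993).

## 3 THE TASK, THE TARGET CLASS AND THE PROBE MODEL

We keep the statistical model of Anonymous (2027).

**Definition 3.1 (Targets and observations).** Fix $k$, $p,q\in[1,\infty]$ and $s\in(0,\infty)^k$ with $\bar s:=(\sum_a1/s_a)^{-1}>1/p$. With $r=\lfloor\max_a s_a\rfloor+1$ and differences taken inside $[0,1]^k$, set

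$$\|g\|_{B^s_{p,q}}=\|g\|_p+\Big\|\Big(2^v\sup_{|h_a|\le2^{-v/s_a}\ \forall a}\|\Delta_h^rg\|_p\Big)_{v\ge0}\Big\|_{\ell^q}.$$

For $D\ge2k$, the class $\mathcal F$ consists of the functions $g(x_S)$ with $|S|=k$, $\|g\|_{B^s_{p,q}}\le F$ and $\|g\|_\infty\le F_\infty$. The coordinates of $S$ are taken in increasing order.

We observe $y_i=f(x_i)+\xi_i$ for $i\le n$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. The design $X=(x_i)$ is i.i.d. from a law $P_X$ on $[0,1]^D$ with density in $[c_-,c_+]\subset(0,\infty)$. The risk is $\mathbb E\|\hat f-f\|^2_{L^2(P_X)}$.

**Definition 3.2 (Probe rules).** A probe is a number $\langle w,y\rangle$ with $w\in\mathbb R^n$. To predict at $x$, an $(H,L)$-rule makes at most $H$ probes in total, in at most $L$ rounds. The weights are arbitrary measurable functions of $x$, $X$, an independent seed and the answers from earlier rounds. The prediction is an arbitrary measurable function of $x$, $X$, the seed and all answers. The rule may know $P_X$ and the class parameters.

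We write $R_L(H)$ for the minimax risk of such rules over $\mathcal F$. The case $L=\infty$ places no limit on the rounds.

**Assumption 3.3 (Limited anisotropy).** $\sum_{a\le k}(1/s_{\min}-1/s_a)\le2$.

This holds for every isotropic class, and for every class with $s_{\min}\ge(k-1)/2$.

Throughout, $t=\log(enD)$. Constants $c,C$ depend only on $(k,s,p,q,F,F_\infty,\sigma,c_\pm)$. The symbols $\lesssim,\asymp$ hide such constants, and $\lessapprox,\approx$ hide factors $Ct^C$.

## 4 MAIN RESULTS: THE COST OF UNKNOWN SUPPORT WITH AND WITHOUT FEEDBACK

### 4.1 What H probes pay

**Theorem 4.1.** *Let $p\ge2$ and let Assumption 3.3 hold. For all $n,H\ge1$ and $D\ge2k$,*

$$R_1(H)\approx n^{-\alpha}+(H\rho)^{-\alpha},\tag{1}$$

$$R_L(H)\approx n^{-\alpha}+\min\{(H\rho)^{-\alpha},(H\sqrt\rho)^{-\gamma}\}\qquad(3\le L\le\infty).\tag{2}$$

*Moreover,*

$$R_2(H)\lessapprox n^{-\alpha}+\min\{(H\rho)^{-\alpha},H^{-\gamma}\},\tag{3}$$

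*so (2) also holds for $L=2$ when $M\ge n$. The lower bounds hold for all $p\ge1$. The upper bounds do not need Assumption 3.3.*

The optimal rule first reads about $H$ responses and fits a function on every candidate support. Such a fit can be useless for prediction and still be slightly correlated with the target. The second round measures these correlations on a constant fraction of the sample, pooling many supports in each probe. The third round predicts from the supports that were detected.

### 4.2 How many rounds matter

Suppose $M=n^{\mu+o(1)}$ with $0<\mu<\infty$, and put $\bar\mu=\min\{\mu,1\}$. Let $\eta_L$ be the infimum of those $\eta\ge0$ for which $R_L(\lceil n^\eta\rceil)\le n^{-\alpha+o(1)}$.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1,*

$$\eta_1=\bar\mu,\qquad\eta_3=\eta_\infty=\min\Big\{\bar\mu,\frac{\bar\mu+\alpha}2\Big\}.$$

*If $k=1$ and $\bar s\ge1/4$, then $\eta_2=\min\{\bar\mu,(1+\alpha)/2\}$. In that case $\eta_1>\eta_2>\eta_3=\eta_\infty$ whenever $(1+\alpha)/2<\mu<1$.*

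### 4.3 What gradient training pays

**Corollary 4.3.** *Let Assumption 3.3 hold, and let $T_\theta$ be any model with $P$ real parameters. Suppose a procedure accesses the responses only through $T$ exact gradients of $\sum_{i\in I}(y_i-T_\theta(x_i))^2$, at adaptively chosen parameters $\theta$ and batches $I$. Then its worst-case risk is*

$$\gtrapprox n^{-\alpha}+\min\{(PT\rho)^{-\alpha},(PT\sqrt\rho)^{-\gamma}\}.$$

*For $M=n^{\mu+o(1)}$, risk $n^{-\alpha+o(1)}$ therefore requires $PT\ge n^{\min\{\bar\mu,(\bar\mu+\alpha)/2\}-o(1)}$.*

*Proof.* Each gradient is $-2\sum_{i\in I}y_i\nabla T_\theta(x_i)$ plus a term that is known once $\theta$ and $I$ are chosen. It thus costs $P$ probes. Apply the lower bound in (2). ∎

The corollary covers momentum, Adam, projections, restarts and any convention for differentiating a ReLU. A difference of two losses on the same batch is one more probe, so line search and validation-based stopping can also be included.

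The transformer of Anonymous (2027) has a polylogarithmic selector, followed by a network of width $O(n^{1-\alpha})$ and logarithmic depth. Counting every weight, including the zero ones, gives $P\le n^{2(1-\alpha)+o(1)}$. Matching the guarantee of its exact minimiser therefore requires

$$T\ge M^{1-1/\bar s-o(1)}\ \text{ if }M=n^{\alpha+o(1)},\qquad T\ge n^{(5\alpha-3)/2-o(1)}\ \text{ if }D=n.$$

For comparison, take $p\ge2$, uniform design and a known support. One gradient of a linear model with $O(n^{1-\alpha})$ parameters then gives the rate-optimal projection estimator.

### 4.4 Why clipping does not avoid the factor M

Put $s_*=\bar s-(1/p-1/2)_+$ and $\beta=2s_*/(2s_*+1)$.

**Theorem 4.4.** *For every $p\ge1$, without Assumption 3.3,*

$$R_1(1)\asymp\min\{1,(M/n)^\beta\}.$$

Every pointwise transformation of an affine rule is a one-probe rule. The affine lower bound of Anonymous (2027) therefore extends to clipped rules, with no logarithmic loss, and it is attained.

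## 5 WHAT THIS DOES AND DOES NOT SAY ABOUT ATTENTION

The results apply to attention in two ways. Corollary 4.3 limits square-loss training of a positional selector. Theorem 4.1 limits in-context learners whose heads aggregate labels linearly. For these, $H$ counts the label-dependent scalars aggregated and $L$ counts layers. Keys that read individual labels, and general losses, fall outside the model. The upper bounds are achieved by explicit probe rules, which we do not claim a transformer would learn.

A rule with $n$ probes can read every response, so these bounds cannot force $PT$ above $n$. They are informative when $\log D=n^{o(1)}$. We have not determined the full two-round rate for $M<n$, nor the many-probe rate for $p<2$ or outside Assumption 3.3.

## A CONVENTIONS AND IMPORTED STATEMENTS

We write $|v|$ for the Euclidean norm and $\|A\|$ for the operator norm. Predictions may be clipped at $F_\infty$, so an event of probability $O(1/n)$ adds $O(1/n)$ to the risk. We use four published results.

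**Matrix Chernoff** (Tropp, 2012). Let $Y_i\succeq0$ be independent $m\times m$ matrices with $\|Y_i\|\le R$. With probability at least $1-e^{-u}$,

$$\Big\|\sum_iY_i\Big\|\lesssim\Big\|\sum_i\mathbb EY_i\Big\|+R(u+\log m).$$

When the norm bound holds only with high probability, we apply this to $Y_i\mathbf 1\{\|Y_i\|\le R\}$, which has a smaller mean.

**Convex concentration** (Talagrand, 1995). A convex $\Lambda$-Lipschitz function of independent signs exceeds its median by $u\Lambda$ with probability at most $4e^{-u^2/16}$.

**Sample covariance** (Tikhomirov, 2018, Theorem 1). Let $Y_1,\dots,Y_n\in\mathbb R^m$ be i.i.d., centred and isotropic, with $n\ge2m$ and $\mathbb E\langle Y_1,v\rangle^4\le B$ for unit $v$. With probability at least $1-1/m$,

$$\Big\|\frac1n\sum_iY_iY_i^\top-I\Big\|\lesssim\frac{\max_i|Y_i|^2}n+\sqrt{\frac{Bm}n}\Big(1+\log^4\frac nm\Big).$$

**Spline expansion** (Suzuki & Nitanda, 2021, Lemma 2). Let the level-$j$ grid have $2^{\lfloor js_{\min}/s_a\rfloor}$ intervals in direction $a$, and $N_j$ cells in all. Every $g$ in the Besov ball is a sum over $j\ge0$ of combinations of tensor cardinal B-splines of a fixed degree on these grids. The level-$j$ coefficients have $\ell^p$ norm $\lesssim N_j^{1/p-\bar s}$.

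**Reduction to uniform design.** Keeping each $x_i$ with probability $c_-/p_X(x_i)$ gives at least $c_-n/2$ uniform points, except with probability $e^{-cn}$. Conversely, keep each of $n'\ge2c_+n$ uniform points with probability $p_X(x_i)/c_+$. This gives $n$ points from $P_X$, except with probability $e^{-cn'}$. Neither operation uses a probe, and the two risks are comparable.

When transferring lower bounds, take $n'=\lceil Cnt\rceil$ for Theorems 4.1 and 4.2, and $n'=\lceil Cn\rceil$ for Theorem 4.4. For large $C$, the failure term is less than half the bound. From now on the design is uniform.

## B PROOF OF THE UPPER BOUNDS

### B.1 Orthogonal blocks

Level $j$ of the spline expansion has $L^2$ norm $\lesssim N_j^{-s_*}$, by bounded overlap and comparison of $\ell^p$ with $\ell^2$. Also $2\le N_{j+1}/N_j\le2^k$. Hence, for any $N\ge1$, $g$ is within $CN^{-s_*}$ of a space $\bigotimes_aU_a$. Here each $U_a$ consists of piecewise polynomials of a fixed degree on a dyadic partition, and the product grid has $\asymp N$ cells.

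Choose one orthonormal basis of $L^2[0,1]$ that starts with the constant and is adapted to these nested polynomial spaces. For $A\subseteq[D]$ with $|A|\le k$, consider products of nonconstant basis functions, one in each coordinate of $A$. Let $V_A$ be the span of those products whose factors lie, in order, in $U_{a_1},\dots,U_{a_{|A|}}$ for some $a_1<\dots<a_{|A|}$.

There are $O(M)$ blocks $V_A$, and they are mutually orthogonal. Their projection kernels satisfy $\Pi_A(x,x)\lesssim N$, by summing the one-dimensional bounds over the choices of $(a_j)$. For $f=g(x_S)$, the projection $f_A$ vanishes unless $A\subseteq S$. Call these $2^k$ blocks *active*. Then

$$\Big\|f-\sum_Af_A\Big\|_2^2\lesssim N^{-2s_*}.$$

For a family $\mathcal A$ of blocks, the single probe

$$\frac1n\sum_iy_i\sum_{A\in\mathcal A}\Pi_A(x,x_i)\tag{4}$$

has mean $\sum_{A\in\mathcal A}f_A(x)$ and integrated variance $\lesssim|\mathcal A|N/n$. Use all blocks and optimise $N$, or predict zero if $M\ge n$. This gives

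$$R_1(1)\lesssim\rho^{-\beta},\tag{5}$$

which is the upper bound of Theorem 4.4.

**Lemma B.1 (Pooling).** *Fix $q_A\in V_A$ with $\|q_A\|_2\le1$, and let $n',H'\ge Ct$. One round of $H'$ probes on $n'$ fresh observations estimates every $\langle q_A,f\rangle$ within $\Delta$, with probability at least $1-e^{-2t}$, where*

$$\Delta^2=Ct^2\Big(\frac1{n'}+\frac1{H'(1+n'/M)}\Big).$$

*With $\Delta^2=Ct^2(1/n'+1/H')$, the probes can be chosen without knowing the $q_A$.*

*Proof.* Split the observations and probes into $\Theta(t)$ batches, each with $m\asymp n'/t$ observations and $b\asymp H'/t$ probes, where $b\ge2^{k+4}$. There are two ways to use a batch.

The first is to read $\min\{b,m\}$ responses and average $y_iq_A(x_i)$. This is unbiased, with variance $\lesssim1/b+1/m$.

The second is to assign the blocks independently and uniformly to $b$ buckets. For each bucket, probe $m^{-1}\sum_iy_i\sum_{A\text{ in the bucket}}q_A(x_i)$. With probability at least $15/16$, the bucket of a given $A$ contains no active block other than possibly $A$, and its probe then has mean $\langle q_A,f\rangle$. By orthogonality, the variance is at most $C/m$ times the bucket size, whose expectation is $\lesssim1+M/b$. The squared error is therefore $\lesssim(1+M/b)/m$ with probability at least $3/4$.

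Use the better method, take medians over the batches, and apply a union bound over $A$. ∎

### B.2 The rates

Let $p\ge2$. If $\min\{n,H\}\le Ct^C$, all the claimed bounds follow from (5), because $\gamma/2\le\alpha$. Assume otherwise.

*One round.* Apply Lemma B.1 with $q_A=\Pi_A(x,\cdot)/\sqrt{CN}$. This estimates every $f_A(x)$ within $\sqrt{CN}\Delta$. Discard the estimates of at most this magnitude and add the rest. No inactive block survives, and each active block contributes error at most $2\sqrt{CN}\Delta$. The risk is

$$\lessapprox N^{-2\bar s}+N/n+N/(H\rho).$$

Optimising $N$ gives the upper bound in (1).

*Three rounds.* We may assume $\rho^{2\bar s}\le H\le n/\rho$, since otherwise one round attains (2). Give each round a third of the sample.

In round one, read $\Theta(t)$ batches of $h\asymp H/t$ responses. From each batch form

$$\hat g_A=\frac1h\sum_iy_i\Pi_A(x_i,\cdot),\qquad q_A=\hat g_A/\|\hat g_A\|_2,$$

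with $q_A=0$ if $\hat g_A=0$. Write $G=\|f_A\|_2^2$. The variable $\langle\hat g_A,f_A\rangle$ has mean $G$ and variance $\lesssim G/h$, and $\mathbb E\|\hat g_A\|_2^2\le G+CN/h$. If $G\ge C/h$, Chebyshev's and Markov's inequalities give

$$\langle q_A,f\rangle\ge\frac{G}{4\sqrt{G+CN/h}}\tag{6}$$

with probability at least $1/2$. With probability $1-O(1/n)$, every such active block satisfies (6) in some batch.

In round two, apply Lemma B.1 to each of the $\Theta(t)$ families $(q_A)$, dividing the resources equally. Then $\Delta^2\approx1/(H\rho)$. Select the blocks for which some estimate exceeds $\Delta$. With probability $1-O(1/n)$, only active blocks are selected. By (6), every missed block has

$$G\lesssim1/h+\Delta^2+\Delta\sqrt{N/h}.$$

In round three, use (4) on the selected blocks. The total risk is

$$\lessapprox N^{-2\bar s}+\frac Nn+\frac1H+\frac{\sqrt N}{H\sqrt\rho}.$$

Take $N=\min\{n^{1/(2\bar s+1)},(H\sqrt\rho)^{2/(4\bar s+1)}\}$. The condition $H\ge\rho^{2\bar s}$ is equivalent to $1/H\le(H\sqrt\rho)^{-\gamma}$, so the upper bound in (2) follows.

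*Two rounds.* We may assume $H\le n$. Use the last assertion of Lemma B.1, so that the first two rounds merge. The same calculation with $\rho$ replaced by $1$, together with the one-round bound, proves (3). ∎

## C THE KERNELS OF A RANDOM DESIGN

### C.1 A localised family with constant variance

Fix a smooth function $b$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}b(u-j)^2=1$. For integers $\nu\ge2$ and $0\le\ell<\nu$, define

$$\phi^\nu_\ell(u)=\sum_{j\in\mathbb Z}(-1)^jb(2\nu u-\ell-j\nu).$$

These functions satisfy

$$\sum_\ell(\phi^\nu_\ell)^2=1,\qquad\phi^\nu_\ell(u+\tfrac12)=-\phi^\nu_\ell(u),\qquad\int_0^1(\phi_\ell^\nu)^2=\frac1\nu.$$

Each has mean zero and is nonzero on a subset of $[0,1]$ of measure at most $2/\nu$. At most two are nonzero at any point. Given $\nu_1,\dots,\nu_k$, let $\phi_\ell$ range over the $N=\prod_a\nu_a$ tensor products.

For the priors we take $\nu_a=1+\lfloor U^{\bar s/s_a}\rfloor$ with $U\ge1$, so that $U\le N\le2^kU$. Then $g=\sum_\ell\theta_\ell\phi_\ell$ satisfies

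$$\|g\|_{B^s_{p,q}}\lesssim N^{\bar s-1/p}\|\theta\|_p,\qquad\|g\|_\infty\lesssim\|\theta\|_\infty.\tag{7}$$

Indeed, bounded overlap and Taylor's formula give

$$\|\Delta_h^rg\|_p\lesssim\min\Big\{1,\sum_a|h_a|\nu_a\Big\}^rN^{-1/p}\|\theta\|_p.$$

At scale $v$ we have $|h_a|\nu_a\le2(2^{-v}N^{\bar s})^{1/s_a}$. Since $r>\max_as_a$, the bounds on the terms of the Besov norm decay geometrically on both sides of $2^v=N^{\bar s}$.

Split the first $kd$ coordinates into $k$ consecutive groups of size $d=\lfloor D/k\rfloor$. Let $\mathcal S$ be the supports with one coordinate in each group, so that $M_0:=|\mathcal S|=d^k\asymp M$. Write $\mathbb E_S$ for the average over $\mathcal S$, and set

$$\kappa_S(x,x')=\sum_\ell\phi_\ell(x_S)\phi_\ell(x'_S),\qquad K_S=(\kappa_S(x_i,x_{i'}))_{i,i'},\qquad z_S(x)=(\kappa_S(x_i,x))_i.$$

Then $|\kappa_S|\le1$, and $K_S^\circ:=K_S-I$ has zero diagonal. Features belonging to different supports are orthogonal. The quantity that controls adaptive rules is

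$$\tau=\sup_{|u|=|v|=1}\mathbb E_S|u^\top K_S^\circ v|.$$

### C.2 The uniform bound

**Lemma C.1.** *Let $d,\nu_1,\dots,\nu_k\ge2$ be arbitrary integers and let $n\ge(\max_a\nu_a)^k$. Put $\lambda=n/(M_0N)$ and $\delta=1/N+\lambda$. For any $t\ge\log(end)$, each of the following holds with probability at least $1-e^{-t}$, with $C$ depending only on $k$.*

*(a) For a fixed nonempty $\mathcal T\subseteq\mathcal S$, $\ \big\||\mathcal T|^{-1}\sum_{S\in\mathcal T}K_S\big\|\le C\big(t+n/(|\mathcal T|N)\big)$.*

*(b) For a fixed $x$, $\ \|\mathbb E_Sz_S(x)z_S(x)^\top\|\le Ct^C\delta$.*

*(c) $\tau\le Ct^C(\sqrt\delta+\delta)$.*

*Proof.* We take union bounds over $(nd)^{O(1)}$ events by multiplying $t$ by a constant. All three left-hand sides can only decrease when observations are deleted. We also use

$$\prod_a\Big(\frac1{\nu_a}+\frac1d\Big)\le2^k\delta.\tag{8}$$

To see this, note that the product is at most $2^k/N$ if $d\ge\max_a\nu_a$. Otherwise it is at most $2^k(\max_a\nu_a)^k/(M_0N)\le2^k\lambda$.

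**(a)** The matrix is the Gram matrix of the independent unit vectors $|\mathcal T|^{-1/2}(\phi_\ell(x_{i,S}))_{S\in\mathcal T,\ell}$. Their second-moment matrix is block diagonal, with norm at most $2^k/(|\mathcal T|N)$ by bounded overlap. Apply matrix Chernoff.

**(b)** The matrix is the Gram matrix of $r_i=M_0^{-1/2}(\kappa_S(x_i,x))_S$. The matrix $\mathbb Er_ir_i^\top$ is diagonal, with entries at most $4^k/(M_0N)$. The number $|r_i|^2$ is a product over the groups. Its $a$-th factor is an average of $d$ independent $[0,1]$-valued variables with means at most $4/\nu_a$. Bernstein's inequality and (8) give $\max_i|r_i|^2\le Ct^k\delta$. Apply matrix Chernoff again.

**(c)** If $\lambda\ge1$, positivity of $K_S$ gives $\tau\le1+\|\mathbb E_SK_S\|$, and (a) suffices. For $\lambda<1$ we use induction on $k$.

*Step 1: signed averages.* Write $S=(S',j)$ with $j$ in the last group. For coefficients $\omega\in[-1,1]^{\mathcal S}$, put $B_j=\mathbb E_{S'}\omega_{S',j}K^\circ_{S',j}$. We claim that, with high probability,

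$$\frac1{d^2}\sum_j|B_jv|^2\le Ct^C\delta\qquad\text{for all }\omega\text{ and all unit }v.\tag{9}$$

Suppose first that $d\lambda\ge1$. This always holds for $k=1$, so it includes the base case. Let $\bar K_j=\mathbb E_{S'}K_{S',j}$. The matrix $\mathbb E_{S'}\omega_{S',j}K_{S',j}$ lies between $-\bar K_j$ and $\bar K_j$. It therefore equals $\bar K_j^{1/2}G\bar K_j^{1/2}$ for some $G$ with $\|G\|\le1$. Hence

$$|B_jv|^2\le2\|\bar K_j\|\,v^\top\bar K_jv+2.$$

By (a), the left side of (9) is at most $C(t+d\lambda)(t+\lambda)/d\le Ct^2\lambda$.

Now suppose that $d\lambda<1$. Let $\Phi_{j\ell}=\operatorname{diag}(\phi^{\nu_k}_\ell(x_{ij}))_{i\le n}$. Then

$$K^\circ_{S',j}=\sum_\ell\Phi_{j\ell}K^\circ_{S'}\Phi_{j\ell},\qquad\sum_\ell\Phi_{j\ell}^2=I.$$

Let $\tau_{j\ell}$ be the quantity $\tau$ for the first $k-1$ groups, computed on the observations where $\Phi_{j\ell}$ is nonzero. For unit $u,v$,

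$$|u^\top B_jv|\le\sum_\ell\tau_{j\ell}|\Phi_{j\ell}u|\,|\Phi_{j\ell}v|\le\max_\ell\tau_{j\ell}.$$

With high probability, each of these sets of observations has size at most $n'=\lceil Ctn/\nu_k\rceil$, and $n'\ge(\max_a\nu_a)^{k-1}$. The sets are independent of the first $k-1$ groups. The induction hypothesis therefore applies, with parameter

$$\delta'\le\nu_k/N+Ctd\lambda.$$

We have $\delta'\le Ct$ because $d\lambda<1$, and $\delta'\le Ctd\delta$ by (8). Thus $\tau_{j\ell}^2\le Ct^Cd\delta$, which proves (9).

*Step 2: reduction to flat vectors.* This step uses the decoupling and sparse-vector reductions familiar from covariance estimation; see Tikhomirov (2018). Call a unit vector *flat* if its nonzero entries have equal magnitude. Any $u$ with $|u|\le1$ is a nonnegative combination of flat vectors supported in $\operatorname{supp}u$. If $u^*$ denotes its sorted magnitudes, the total weight is

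$$\sum_m(u^*_m-u^*_{m+1})\sqrt m\le\sum_m\frac{u_m^*}{\sqrt m}\le\sqrt{\log(en)}.$$

For a uniformly random $J\subseteq[n]$, we have $u^\top K_S^\circ v=4\,\mathbb E_J\,u_J^\top K_S^\circ v_{J^c}$. Consequently

$$\tau\le4\log(en)\max\Psi(u,v),\qquad\Psi(u,v)=\mathbb E_S|u^\top K^\circ_Sv|,\tag{10}$$

where the maximum is over flat vectors with disjoint supports.

*Step 3: concentration.* Fix such a pair. By symmetry, assume $m=|\operatorname{supp}u|\ge|\operatorname{supp}v|$. For $i\in\operatorname{supp}u$ and $j$ in the last group, let the sign $\varsigma_{ij}$ record which half of $[0,1)$ contains $x_{ij}$. Condition on the residues $x_{ij}\bmod\frac12$ and on all other design entries. The signs remain independent and uniform.

By antiperiodicity and disjointness, $(K^\circ_{S',j}v)_i$ equals $\varsigma_{ij}$ times a number fixed by the conditioning. Hence

$$\Psi(u,v)=\max_\omega\frac1d\sum_j\sum_iu_i(B_jv)_i$$

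is a convex function of the signs. Its squared Lipschitz constant and squared conditional mean are at most, respectively,

$$\max_\omega\frac1{md^2}\sum_j\sum_{i\in\operatorname{supp}u}(B_jv)_i^2\qquad\text{and}\qquad\sum_iu_i^2\,\mathbb E_S(K^\circ_Sv)_i^2.\tag{11}$$

Neither quantity depends on these signs.

Let $\mathcal E$ be the event that (9) holds and that, for every $i$, the bound (b) holds at $x=x_i$ for the other observations. On $\mathcal E$, for every pair, the quantities in (11) are at most $Ct^C\delta/m$ and $Ct^C\delta$. Apply convex concentration under each conditioning where these two bounds hold. The median of $\Psi$ is at most twice its mean, so for a large constant $C'$,

$$\mathbb P\big(\mathcal E\cap\{\Psi(u,v)>C't^{C'}\sqrt\delta\}\big)\le e^{-10mt}.$$

For each $m$ there are at most $(2n+1)^{2m}$ pairs. A union bound and (10) finish the proof. ∎

## D PROOF OF THE LOWER BOUNDS IN THEOREM 4.1

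Draw $S$ uniformly from $\mathcal S$ and, independently, $\theta\sim\mathcal N(0,\varepsilon I_N)$, where $\varepsilon\le\sigma^2$. Put $f(x)=\sum_\ell\theta_\ell\phi_\ell(x_S)$.

### D.1 What a transcript reveals

**Lemma D.1.** *Fix the design, the test point $x$ and the seed of an $(H,L)$-rule. Suppose that*

$$\varepsilon H\,\|\mathbb E_Sz_S(x)z_S(x)^\top\|\le\sigma^2/4,\tag{12}$$

*and that one of the following holds:*

*(i) $L=1$;*

*(ii) $12\varepsilon H\tau\le\sigma^2$;*

*(iii) $L=2$, and $\varepsilon^2\mathbb E_S\operatorname{tr}(PK_SPK_S)\le\sigma^4/2$ for every orthogonal projection $P$ of rank at most $H$.*

*Then $\mathbb E(\hat f(x)-f(x))^2\ge\varepsilon/4$ under the prior.*

*Proof.* By Gram–Schmidt, adding probes if necessary, we may assume that the rule uses $h=\min\{H,n\}$ orthonormal weight vectors. Let $u\in\mathbb R^h$ be the transcript of answers, and let $W=W(u)$ have the weights as rows.

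If $y\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, the density of the transcript at $u$ is the $\mathcal N(Wm,W\Sigma W^\top)$ density at $u$. Indeed, by induction, conditioning on past answers is the same as conditioning on the corresponding fixed linear equations. Multiplying the successive conditional densities gives the formula.

*Step 1: the weights are nearly independent of the support.* We show that the law of $(S,W)$ is within total variation $1/4$ of a law under which $S$ is uniform and independent of $W$. This is immediate in case (i).

In case (ii), divide the responses by $\sqrt{\sigma^2+\varepsilon}$. Given $S$, they then have law $\mathcal N(0,I+\varepsilon'K_S^\circ)$, where $\varepsilon'=\varepsilon/(\sigma^2+\varepsilon)\le1/2$. Let $Q$ be the law under which they are standard Gaussian and independent of $S$. Under $Q$ we have $u\sim\mathcal N(0,I_h)$.

We bound the likelihood ratio $\Lambda$ of $(S,u)$ from one side only, as in Chen et al. (2021). Put $A=\varepsilon'WK_S^\circ W^\top\succeq-I/2$. Then

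$$-2\log\Lambda=\log\det(I+A)-u^\top Au+u^\top A(I+A)^{-1}Au\le\operatorname{tr}A+|u^\top Au|+2|Au|^2.$$

Since $(1-\Lambda)_+\le\min\{1,(-\log\Lambda)_+\}$,

$$(1-\Lambda)_+\le\tfrac12|\operatorname{tr}A|+\tfrac12|u^\top Au|+|Au|.$$

Fix $u$, and hence $W$, and average over $S$. By the definition of $\tau$,

$$\mathbb E_S|\operatorname{tr}A|\le\varepsilon'\tau h,\qquad\mathbb E_S|u^\top Au|\le\varepsilon'\tau|u|^2.$$

With an independent $g\sim\mathcal N(0,I_h)$,

$$\mathbb E_S|Au|=\sqrt{\pi/2}\;\mathbb E_g\mathbb E_S|g^\top Au|\le\varepsilon'\tau\sqrt{\pi h/2}\;|u|.$$

The total variation distance is therefore $\mathbb E_Q(1-\Lambda)_+\le3\varepsilon'\tau h\le1/4$.

In case (iii), $W$ is a function of the first-round answers. Given $S$, these have law $\mathcal N(0,\sigma^2I+\varepsilon W_1K_SW_1^\top)$, where $W_1$ is fixed. The Kullback–Leibler divergence of this law from $\mathcal N(0,\sigma^2I)$ is at most $\varepsilon^2\|W_1K_SW_1^\top\|_F^2/(4\sigma^4)$. Take $P=W_1^\top W_1$ and apply Pinsker's inequality.

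*Step 2: the posterior variance.* When $S$ is independent of $W$, (12) and Markov's inequality give $\varepsilon|Wz_S(x)|^2\le\sigma^2$ with probability at least $3/4$. By Step 1, this event has probability at least $1/2$ under the true law.

Now reveal $S$, and let $Z=(\phi_\ell(x_{i,S}))_{i,\ell}$. By the density formula, the posterior of $\theta$ is Gaussian with precision

$$\Omega=\varepsilon^{-1}I+\sigma^{-2}Z^\top W^\top WZ.$$

The vector $\varphi=(\phi_\ell(x_S))_\ell$ has unit norm, and $Z\varphi=z_S(x)$. The posterior variance of $f(x)$ is thus

$$\varphi^\top\Omega^{-1}\varphi\ge\frac1{\varphi^\top\Omega\varphi}=\frac1{\varepsilon^{-1}+\sigma^{-2}|Wz_S(x)|^2}.\tag{13}$$

On the event above, this is at least $\varepsilon/2$. ∎

### D.2 The choice of resolution

We take $N\lesssim n$ and

$$\varepsilon=N^{-2\bar s}/(C_0t^{C_0})\tag{14}$$

for a large constant $C_0$. By (7), the prior gives the complement of $\mathcal F$ probability $\pi_0\le2N\exp(-cC_0t^{C_0})$. For a clipped rule, Cauchy–Schwarz bounds the contribution of that event to the Bayes risk by $C\sqrt{\pi_0}\le\varepsilon/16$. A Bayes risk of at least $\varepsilon/8$ therefore implies a worst-case risk of at least $\varepsilon/16$.

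First take $N\asymp n^{1/(2\bar s+1)}$. Inequality (13) holds for every rule, and

$$\mathbb E|Wz_S(x)|^2\le\mathbb E|z_S(x)|^2\le4^kn/N.$$

Jensen's inequality gives $R_\infty(H)\gtrapprox n^{-\alpha}$.

Next let $r_0$ be the second summand in (1) or in (2). We may assume $r_0\ge n^{-\alpha}$. Choose $N\asymp r_0^{-1/(2\bar s)}$. Assumption 3.3 says that $k\bar s/s_{\min}\le2\bar s+1$, so

$$(\max_a\nu_a)^k\lesssim N^{2\bar s+1}\lesssim n.$$

After appending $O(n)$ observations that the rule ignores, Lemma C.1 applies with $\delta\asymp\rho/N$.

The inequality $r_0\le(H\rho)^{-\alpha}$ gives $N^{-2\bar s}H\delta\lesssim1$. In case (2), the inequality $r_0\le(H\sqrt\rho)^{-\gamma}$ also gives $N^{-2\bar s}H\sqrt\delta\lesssim1$. Hence, for large $C_0$ and each $x$, the hypotheses of Lemma D.1 hold with probability at least $1/2$ over the design. We use alternative (i) for (1) and alternative (ii) for (2).

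Integrating over $x$ gives Bayes risk at least $\varepsilon/8$, and $\varepsilon\approx r_0$. ∎

## E PROOF OF THEOREM 4.2

We have $\rho=n^{1-\bar\mu+o(1)}$ and $\alpha/\gamma=(1+\alpha)/2$. Theorem 4.1 then gives $\eta_1$, $\eta_3$, $\eta_\infty$ and the upper bound on $\eta_2$.

For the lower bound on $\eta_2$, let $k=1$, so that the $M$ matrices $K_S$ are independent. On symmetric $n\times n$ matrices define the positive definite quadratic form

$$\mathcal Q(P)=\Big(1+\frac{n^2}{N^2M}\Big)\|P\|_F^2+\frac{(\operatorname{tr}P)^2}N.$$

By antiperiodicity, a product of two entries of $K_S$ has mean zero unless each index occurs an even number of times. Put $c_N=\mathbb E\kappa_S(x_1,x_2)^2\le\min\{1,4/N\}$. Then

$$\mathbb E\operatorname{tr}(PK_SPK_S)=\|P\|_F^2+c_N\sum_{i\ne j}(P_{ij}^2+P_{ii}P_{jj})\le4\mathcal Q(P).$$

By Lemma C.1(a), with high probability $\|K_S\|\le Ctn/N$ for every $S$. Each nonnegative quadratic form $M^{-1}\operatorname{tr}(PK_SPK_S)$ is then at most $Ct^2\mathcal Q(P)$. Apply matrix Chernoff in the inner product defined by $\mathcal Q$. With probability at least $3/4$, all orthogonal projections of rank at most $H$ satisfy

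$$\mathbb E_S\operatorname{tr}(PK_SPK_S)\le Ct^3\Big(H+\frac{Hn^2}{N^2M}+\frac{H^2}N\Big).$$

Let $H=\lceil n^\eta\rceil$ with $\eta<\min\{\bar\mu,(1+\alpha)/2\}$. Take $N\asymp n^{1-\alpha-\zeta}$ for a small $\zeta>0$, and take $\varepsilon$ as in (14). The four quantities

$$\varepsilon H\delta,\qquad\varepsilon^2H,\qquad\frac{\varepsilon^2Hn^2}{N^2M},\qquad\frac{\varepsilon^2H^2}N$$

are powers of $n$ whose exponents, up to $O(\zeta)+o(1)$, are

$$\eta-\bar\mu,\qquad\eta-2\alpha,\qquad\eta-\mu,\qquad2\eta-1-\alpha.$$

All four are negative, since $\bar s\ge1/4$ gives $(1+\alpha)/2\le2\alpha$. For small $\zeta$ and large $n$, Lemma D.1(iii) therefore applies with probability at least $1/2$. As in Section D.2, we obtain $R_2(H)\ge n^{-\alpha+2\bar s\zeta-o(1)}$. ∎

## F PROOF OF THEOREM 4.4

The upper bound is (5). For the lower bound we may assume $n\ge2M_0$, because appending observations up to that size changes $\rho$ by a constant factor. Choose the family of Section C.1 with $N^{2s_*+1}\asymp n/M_0$. We must prove a lower bound of order $N^{-2s_*}\asymp\rho^{-\beta}$.

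*Step 1: the design.* Fix $x$. For each coordinate $j$ in group $a$, choose $\ell_j$ with $|\phi^{\nu_a}_{\ell_j}(x_j)|\ge2^{-1/2}$. Put $\ell(S)=(\ell_j)_{j\in S}$ and $v_S=(\phi_{\ell(S)}(x_{i,S}))_{i\le n}$.

The vectors $Y_i=\sqrt N(v_{S,i})_{S\in\mathcal S}$ are i.i.d., centred and isotropic, with $|Y_i|^2\le NM_0$. Each is a tensor product of $k$ independent vectors with independent centred entries. The entries of the $a$-th factor have variance one and fourth moment at most $\nu_a$. A unit linear form in that factor thus has fourth moment at most $\max\{3,\nu_a\}\le2\nu_a$. Iterating over the factors with Minkowski's inequality gives $B\le2^kN$.

Now $NM_0/n\asymp N^{-2s_*}$ and $\log(n/M_0)\lesssim\log N$, so the right side of the sample covariance bound is $O(1)$. With probability at least $1/2$,

$$\|\mathbb E_Sv_Sv_S^\top\|\le C_1N^{2s_*}.\tag{15}$$

*Step 2: the prior.* Let $c_0=\min\{F,F_\infty\}/2$. With probability $1/2$, take $f$ to be one of the two constants $\pm c_0N^{-s_*}$, chosen uniformly. Otherwise take

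$$f(x)=c+a\sum_{\ell\in J}\varsigma_\ell\phi_\ell(x_S),$$

where $c$ is uniform on $[-c_0,c_0]$, and $S$ and the signs $\varsigma_\ell$ are uniform, all independently.

For $p\ge2$, let $J$ contain all indices and put $a=c_1N^{-\bar s}$. For $p<2$, let $J$ be one independent uniform index and put $a=c_1N^{1/p-\bar s}$. For small $c_1$ we have $a\le c_0/2$, and $f\in\mathcal F$ by (7). In both cases,

$$a^2\,\mathbb P(\ell(S)\in J\mid S)=c_1^2N^{-2s_*}.\tag{16}$$

*Step 3: two alternatives for the probe.* Condition on a design satisfying (15) and on the seed. We may assume that the weight vector has $|w|=1$. Put $m=\langle w,\mathbf1\rangle$ and $C_2=2^{k/2+1}\sqrt{2C_1}$.

Suppose $|m|\le C_2N^{s_*}$. Under the two constant targets, the answer is Gaussian with variance $\sigma^2$, and the two means are a bounded distance apart. The two-point bound gives Bayes risk $\gtrsim N^{-2s_*}$ at $x$.

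Suppose instead that $|m|>C_2N^{s_*}$. By (15), at least half the supports satisfy $|\zeta_S|\le2^{-k/2-1}$, where $\zeta_S=\langle w,v_S\rangle/m$. Condition on such an $S$, on $\ell(S)\in J$ and on the other signs. For $|c'|\le c_0/2$, pair the two targets

$$(\varsigma_{\ell(S)},c)=(+1,\,c'-a\zeta_S)\qquad\text{and}\qquad(\varsigma_{\ell(S)},c)=(-1,\,c'+a\zeta_S).$$

They have the same prior density and give exactly the same law of $\langle w,y\rangle$. Their values at $x$ differ by

$$2a\,|\phi_{\ell(S)}(x_S)-\zeta_S|\ge2^{-k/2}a.$$

These pairs carry half the conditional prior mass. By (16), the Bayes risk at $x$ is again $\gtrsim N^{-2s_*}$.

The prior does not depend on $x$, the design or the seed. Integrating over all three proves the theorem. ∎
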